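# The computational cost of time consistent portfolio management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland, Mbodji and Pirvu reduce the time consistent choice of investment, consumption and life insurance, for the utility $x^\gamma/\gamma$, to a one-dimensional integral equation. We study how fast any deterministic algorithm can solve it in the worst case. The market, the mortality rate, the discount rate and the horizon are fixed, and insurance is fair. The input is the Pareto weight of the heirs, a piecewise linear function written with $L$ bits, which starts at $1$ and obeys a lower bound (values of at least $1$ suffice). For $\gamma\le0$ the consumption rate can be approximated in polynomial time. For $0<\gamma<1/2$, time $L^{O(\log L)}$ suffices at fixed accuracy, and this is optimal under the Exponential Time Hypothesis. For $\gamma=1/2$, approximation within a factor $2$ is PSPACE-hard. For $1/2<\gamma<1$ it takes time $2^{\Theta(L)}$, and this lower bound is unconditional.

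## 1 Introduction

Merton [15] solved the investment and consumption problem in closed form for utilities with constant relative risk aversion. Richard [17] showed that closed forms survive the addition of life insurance. When the weights placed on future dates are not exponential in the delay, however, later selves abandon the optimal plan, as Strotz [21] observed. Ekeland and Lazrak [1] defined subgame perfect strategies for this situation in continuous time. Ekeland and Pirvu [3] and Marín-Solano and Navas [12] brought them to Merton's problem.

Ekeland, Mbodji and Pirvu [2] consider an investor who gives the heirs a Pareto weight depending on the delay. They obtain a subgame perfect strategy, or *policy*, from a scalar integral equation. They solve it explicitly for logarithmic utility, and for exponential discounting with a constant weight. For the remaining cases they give a scheme with error $C/N$ on $N$ grid points, where $C$ depends on the data.

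Constructive results have since been obtained in wider settings. Yong [23] developed the equilibrium HJB equation. Mbodji and Pirvu [14] and Mbodji [13] use fixed point iterations for stochastic volatility and for general utilities. For bounded, uniformly elliptic problems, Lü, Ma and Wang [11] give an iteration converging at a factorial rate. The constants in these results depend on the data too. They leave open whether an adaptive method, or a new formula, could make the policy as cheap to compute as Richard's optimum. We know of no earlier lower bound for this problem.

We show that the answer depends on the relative risk aversion $1-\gamma$. The table gives the cost of finding the initial consumption rate within a factor $2$, in the model of Section 2, for a weight written with $L$ bits. ETH stands for the Exponential Time Hypothesis.

| Exponent | Upper bound | Lower bound |
|---|---|---|
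| $\gamma\le0$ | $L^{O(1)}$ | |
| $0<\gamma<1/2$ | $L^{O(\log L)}$ | no $L^{o(\log L)}$, under ETH |
| $\gamma=1/2$ | $2^{O(L)}$ | PSPACE-hard |
| $1/2<\gamma<1$ | $2^{O(L)}$ | no $2^{o(L)}$, unconditionally |

The mechanism is simple. Suppose that $\gamma>0$ and that each self cares intensely about the legacy at a few specific delays. Saving is worthwhile if one of the selves at those delays will use the money. If all of them hoard, the present self spends. This is the rule that separates winning from losing positions in a game where two players take turns removing tokens from a heap. On a logarithmic scale, each move multiplies the distinction by $\gamma/(1-\gamma)$. It therefore fades when $\gamma<1/2$, and it can be sustained indefinitely when $\gamma>1/2$.

Several ideas come from elsewhere. Larsson and Wästlund [10] simulate cellular automata by subtraction games with several heaps, and Gurvich and Vyalyi [5] deduce exponential lower bounds for such games. Our Lemma 5.2 is a one-heap construction in that spirit, using a difference set of the Erdős–Turán type [4]. Stelzer and Yanchuk [19] emulate networks by a single delay equation. Kawamura [9] proves hardness for differential and Volterra equations whose nonlinearity is designed for the purpose, whereas ours is dictated by the economic model. A computational threshold located where influence stops decaying is familiar from Weitz [22] and Sly [18]. The $L^{\log L}$ reduction follows the idea of limited nondeterminism [16], and the rounding of monotone functions in Section 6 is standard in approximate dynamic programming [6].

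**Organization of the paper.** Sections 2 and 3 recall the model and its integral equation. Section 4 states the theorem. Section 5 proves the lower bounds and Section 6 the upper bounds. Section 7 concludes, and an appendix collects the technical proofs.

## 2 The Model

### 2.1 The decisions

We use the model of [2] with no income, a constant hazard rate $\lambda>0$ and fair insurance. The interest rate is $r$, and the stock has excess return $\mu$ and volatility $\sigma>0$. The investor holds the amount $\zeta$ in the stock, consumes at rate $c$ and pays a premium at rate $p$, which may be negative. Wealth and legacy are given by
$$dX=(rX+\mu\zeta-c-p)\,dt+\sigma\zeta\,dW,\qquad Z=X+p/\lambda .$$

### 2.2 The intertemporal utility

Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, read as $\log x$ when $\gamma=0$. Fix a discount rate $\rho>0$, a horizon $T>0$ and a terminal weight $n>0$. The self at time $t$ evaluates a strategy by
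$$J=\mathbb E_t\Big[\int_t^Te^{-(\rho+\lambda)(s-t)}\big(U(c(s))+\lambda m(s-t)U(Z(s))\big)ds+ne^{-(\rho+\lambda)(T-t)}U(X(T))\Big].$$
The Pareto weight $m$ is thus the only source of time inconsistency.

**Assumption 2.1.** The function $m:[0,T]\to(0,\infty)$ is continuous and piecewise linear, $m(0)=1$, and $1+\lambda m(u)\ge\gamma(1+\lambda)$ for all $u$.

The last inequality is automatic if $m\ge1$, or if $\gamma(1+\lambda)\le1$.

### 2.3 Time-consistent strategies

A feedback strategy is a *policy* if no self gains more than $o(\epsilon)$ by deviating on $[t,t+\epsilon]$, given that the feedback is used afterwards. Throughout, "the policy" means the one constructed in [2], which we now recall.

## 3 The Value Function

Put
$$\theta=\frac{\gamma}{1-\gamma},\qquad\beta=1+\lambda,\qquad\kappa=\rho+(1-\gamma)\lambda-\gamma\Big(r+\frac{\mu^2}{2(1-\gamma)\sigma^2}\Big).$$
Note that $\theta>-1$, and that $\theta=1$ corresponds to $\gamma=1/2$. In terms of the remaining time $\tau=T-t$, the integral equation of [2, Section 5] reads
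$$e^{\Gamma(\tau)}a(\tau)=n+\int_0^\tau\big(1+\lambda m(\tau-s)\big)e^{\Gamma(s)}a(s)^{-\theta}ds,\qquad\Gamma(\tau)=\kappa\tau+\gamma\beta\int_0^\tau a(s)^{-1-\theta}ds.\tag{3.1}$$
It is shown there that $a(T-t)U(x)$ is a value function, up to an additive function of $t$ when $\gamma=0$. The associated policy is
$$\zeta=\frac{\mu X}{(1-\gamma)\sigma^2},\qquad c=Z=a(T-t)^{-1-\theta}X.$$
The hypothesis needed in [2] reduces here to $(1-\gamma)(1+\lambda)\ge0$, which holds. Our proofs use only equation (3.1).

From now on $C$ denotes constants that may depend on $\gamma,r,\mu,\sigma,\rho,\lambda,n,T$, but not on $m$.

**Lemma 3.1.** *Equation (3.1) has a unique positive continuous solution on $[0,T]$. It satisfies*
$$a(\tau)\ge ne^{-\kappa\tau},\qquad|\Gamma'|\le C,\qquad\log a\le C(1+\log\|m\|_\infty).$$
*If $\gamma>0$, then $a(\tau)$ is within a factor $C$ of*
$$1+\int_0^\tau m(u)\,a(\tau-u)^{-\theta}du.\tag{3.2}$$

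The proof is in Appendix A.

**Remark 3.2.** If the self at time $0$ can commit, the problem is that of [17]. The initial ratio of consumption to wealth is then the reciprocal of
$$n^{1+\theta}e^{-(1+\theta)\kappa T}+\int_0^Te^{-(1+\theta)\kappa u}\big(1+\lambda m(u)^{1+\theta}\big)du .$$
This is a single quadrature for every $\gamma$. The difficulty established below is caused by the lack of commitment.

## 4 Main Result

Fix rational values of $\gamma,r,\mu,\sigma,\rho,\lambda,n,T$. An *input* is a weight $m$ satisfying Assumption 2.1, given by the list of its nodes and its values at them. These are rational numbers written in binary, and $L$ is the total length of the list.

The task is to approximate the initial consumption rate of the policy,
$$c_0=a(T)^{-1-\theta}.$$
This number also determines the initial premium $\lambda(c_0-1)X(0)$. Algorithms are deterministic Turing machines, and running times are worst-case.

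**Theorem 4.1.** *Let $0<\varepsilon\le1/2$.*

1. *If $\gamma\le0$, then $c_0$ can be computed with relative error $\varepsilon$ in time $(L/\varepsilon)^{O(1)}$.*
2. *If $0<\gamma<1/2$, this can be done in time $(L/\varepsilon)^{O(\log(L/\varepsilon))}$. Under ETH, no algorithm finds $c_0$ within a factor $2$ in time $L^{o(\log L)}$.*
3. *If $\gamma=1/2$, finding $c_0$ within a factor $2$ is PSPACE-hard.*
4. *If $1/2<\gamma<1$, finding $c_0$ within a factor $2$ is EXPTIME-hard, and there is $\alpha>0$ such that no algorithm does so in time $O(2^{\alpha L})$. This remains true when the number of nodes and $\int_0^Tm$ are bounded by a suitable constant.*
5. *If $1/2\le\gamma<1$, then $c_0$ can be computed with relative error $\varepsilon$ in time $2^{O(L)}(\log(2/\varepsilon))^{O(1)}$.*

*All the lower bounds hold for weights with $m\ge1$.*

ETH [8] asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $\ell$ variables cannot be decided in time $O(2^{\delta\ell})$. We also use two classical theorems.

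* Some language is decidable in time $2^{O(\ell)}$ on words of length $\ell$, but not in time $O(2^\ell)$ [7].
* Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete [20].

## 5 Lower Bounds

In this section $\gamma>0$, so $\theta>0$.

### 5.1 The policy plays subtraction games

Let $D$ be a finite set of positive integers. In the *subtraction game* $D$, a position is an integer $k\ge0$. Two players alternate, and a move replaces $k$ by an *option* $k-d\ge0$ with $d\in D$. A player who cannot move loses.

A position is *losing* for the player to move if it has no losing option, and *winning* otherwise. It is *decided within $R$ moves* if the eventual winner can force victory in at most $R$ moves, counting those of both players.

Given $D$, a position $k_0$ and an integer $B\ge1$, put
$$\Delta=\frac{T}{k_0+1/2},\qquad\omega=\frac{\Delta}{4(k_0+1)}.$$
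Let $\psi$ be the symmetric triangular function with support $[0,\omega]$ and integral $1$. Define
$$m(u)=1+2^B\sum_{d\in D,\ d\le k_0}\psi(u-d\Delta).\tag{5.1}$$
This weight satisfies Assumption 2.1. It has $O(|D|)$ nodes and integral at most $T+2^B|D|$, and its length is
$$L=O\big(|D|\,(B+\log(k_0+2))\big).\tag{5.2}$$

**Proposition 5.1.** *There is a constant $C_1$ with the following property. Suppose that either*

* *$\theta>1$ and $B\ge C_1\log(|D|+2)$, or*
* *$0<\theta\le1$, the position $k_0$ is decided within $R$ moves, and $B\ge C_1\theta^{-R}(R+1)\log(|D|+2)$.*

*Then the weight (5.1) gives $c_0\ge4\cdot2^{-B}$ if $k_0$ is losing, and $c_0\le\frac14\,2^{-B}$ if $k_0$ is winning.*

**Proof.** For $0\le k\le k_0$ let
$$I_k=\big[(k+\tfrac12)\Delta-(k_0-k)\omega,\ (k+\tfrac12)\Delta\big]\subset\big[(k+\tfrac14)\Delta,\ (k+\tfrac12)\Delta\big].$$
In particular $I_{k_0}=\{T\}$.

Take $\tau\in I_k$ and $u\in[d\Delta,d\Delta+\omega]$. If $d>k$, then $u>\tau$. If $1\le d\le k$, then $\tau-u\in I_{k-d}$. The constant term of (5.1) contributes a bounded amount to (3.2), because $a^{-\theta}\le C$. Hence $a(\tau)$ is within a factor $C$ of
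$$1+2^B\sum_{d\in D,\ d\le k}A_d ,$$
where $A_d$ is a weighted average of $a^{-\theta}$ over $I_{k-d}$.

Let $\phi^+(k)$ and $\phi^-(k)$ be the maximum and minimum of $\log_2a$ on $I_k$. With $\eta=\log_2(C(|D|+2))\ge1$ we obtain
$$\phi^+(k)\le\eta+\max\Big(0,\ \max_{k'}\big(B-\theta\phi^-(k')\big)\Big),\tag{5.3}$$
$$\phi^-(k)\ge-\eta+B-\theta\phi^+(k')\quad\text{for every }k'.\tag{5.4}$$
Here $k'$ ranges over the options of $k$. Put $b=B/(1+\theta)$, so that $B-\theta b=b$.

*The case $\theta>1$.* We claim that
$$\phi^+(k)\le\eta\ \text{ if $k$ is losing},\qquad\phi^-(k)\ge B-(1+\theta)\eta\ \text{ if $k$ is winning}.$$
We argue by induction on $k$. For a winning position, apply (5.4) to a losing option. All options $k'$ of a losing position are winning, so
$$B-\theta\phi^-(k')\le-(\theta-1)B+\theta(1+\theta)\eta\le0$$
when $C_1$ is large. Then (5.3) gives the claim.

*The case $\theta\le1$.* For a position $k$ decided within $R$ moves, we claim that
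$$\phi^+(k)\le b-\theta^Rb+(R+1)\eta\ \text{ if $k$ is losing},$$
$$\phi^-(k)\ge b+\theta^Rb-(R+1)\eta\ \text{ if $k$ is winning}.$$
We argue by induction on $R$. If $R=0$, there are no options and (5.3) applies. A winning position has a losing option decided within $R-1$ moves, and (5.4) gives the claim. All options of a losing position are winning and decided within $R-1$ moves. Since $b-\theta^Rb\ge0$, (5.3) gives the claim.

In both cases a large $C_1$ yields $\log_2a(T)\le b-2$ if $k_0$ is losing, and $\log_2a(T)\ge b+2$ if it is winning. Multiplying by $-(1+\theta)$ proves the proposition. $\square$

Thus an approximation of $c_0$ within a factor $2$ reveals the winner.

### 5.2 Subtraction games evaluate arrays of gates

An *array* consists of a width $H$, gates $1,\dots,N$, and a finite set of *rules* $(i,j,\delta,v)$. In a rule, $i\ne j$ are gates, $\delta\in\{0,1\}$, and $v$ is an integer with $|v|<H$. We require $j<i$ when $\delta=0$.

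The array defines bits $z_i(y,w)$, indexed by a row $y$ and a cell $w$. They vanish unless $y\ge0$ and $0\le w<H$. In that range,
$$z_i(y,w)=1\iff z_j(y-\delta,w-v)=0\ \text{ for every rule }(i,j,\delta,v).$$
So each gate is the NOR of shifted copies of other gates. A gate without rules equals $1$ throughout the range, and we denote it by $\mathbf 1$. NOT, OR and AND are obtained by combining NOR gates in at most two layers. If all rules have $\delta=0$, the *depth* of a gate is the length of the longest chain of rules starting from it.

**Lemma 5.2.** *From an array one can compute, in polynomial time, integers $0<s_1<\dots<s_N<M=O(N^3)$ and a set $D$ with the following properties.*

1. *$|D|$ is at most $M$ plus the number of rules.*
2. *For $y\ge0$ and $0\le w<H$, the position $(yM+s_i)H+w$ is losing exactly when $z_i(y,w)=1$.*
3. *If all rules have $\delta=0$ and gate $i$ has depth $h$, the position $s_iH+w$ is decided within $h+7$ moves.*

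The proof is in Appendix B.

### 5.3 The case $\gamma>1/2$

We prove part 4 of Theorem 4.1. Consider a language decidable in time $2^{P(\ell)}$, where $P(\ell)\ge\ell$ is a polynomial. Represent a word of length $\ell$ by the integer $v<2^{\ell+1}$ whose binary expansion is a $1$ followed by the word.

There is a fixed one-tape machine which behaves as follows. It starts with its head in cell $0$, one mark in cell $v$, and blanks elsewhere. It recovers the word by counting and decides membership. It then returns to cell $0$ and stays there, in an accepting or a rejecting state. For some $H=2^{O(P(\ell))}$ with $H>v$, it finishes within $H$ steps and never leaves the cells $0,\dots,H-1$.

Encode the content of a cell, including the state if the head is there, by a fixed number of bits. A blank cell without the head is encoded by zeros. The content of a cell at time $y\ge1$ is a fixed Boolean function of three adjacent cells at time $y-1$. We compute it with a fixed number of gates, reading the previous row through separate NOT gates so that $i\ne j$ in each rule. In row $0$ this computation returns blanks.

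To write the initial configuration, use the gate
$$\operatorname{NOR}\big(\mathbf 1(y-1,w),\ \mathbf 1(y,w-1)\big),$$
which equals $1$ only at $(0,0)$. Its shifts by $0$ and by $v$ supply the head and the mark, and we combine them by OR with the bits computed above. A last gate tests for the accepting state. Its value at $(H,0)$ tells whether the word belongs to the language.

The numbers of gates and rules do not depend on the word. Lemma 5.2 therefore gives a game with $|D|=O(1)$ and $k_0=O(H^2)$. Proposition 5.1 applies with $B=O(1)$. The resulting weight has a bounded number of nodes and a bounded integral. It can be written down in polynomial time, and (5.2) gives $L=O(P(\ell))$.

Choosing an EXPTIME-complete language proves EXPTIME-hardness. Next choose a language decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. Then $L=O(\ell)$. For small $\alpha>0$, an algorithm with running time $O(2^{\alpha L})$ would decide this language in time $O(2^\ell)$, a contradiction. $\square$

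### 5.4 The case $0<\gamma\le1/2$

We prove part 3 and the lower bound in part 2. Take a quantified formula in conjunctive normal form whose variables form $q$ consecutive blocks of $g$ variables. Each block carries a single type of quantifier. Put $H=2^{qg}$ and identify assignments with cells $w<H$, block $j$ occupying bits $(j-1)g,\dots,jg-1$. We use only row $0$ and rules with $\delta=0$.

First we build a gate equal to bit $i$ of $w$. The indicator of $2^i\le w<2^{i+1}$ is
$$\mathbf 1(w-2^i)\ \text{AND NOT}\ \mathbf 1(w-2^{i+1}).$$
Extend it periodically by applying, for $j=0,\dots,q-1$, the operation
$$f(w)\ \longmapsto\ \operatorname*{OR}_{0\le u<2^g}f\big(w-u\,2^{i+1+jg}\big).$$
Terms shifted by $H$ or more vanish and are omitted. The result is bit $i$.

From these gates we compute the unquantified formula $f_q(w)$ with constant additional depth. For $j=q,\dots,1$, let $f_{j-1}(w)$ be the OR or the AND, according to the quantifier of block $j$, of
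$$f_j\big(w+u\,2^{(j-1)g}\big),\qquad0\le u<2^g.$$
Only the values at $w<2^{(j-1)g}$ are needed, and for these all arguments are in range. The quantified formula is true exactly when $f_0(0)=1$.

This array has depth $O(q)$. Its number of gates is polynomial in the size of the formula, and its number of rules is at most $2^g$ times such a polynomial. We apply Lemma 5.2, and then Proposition 5.1 with $R=O(q)$.

If $\gamma=1/2$, then $\theta=1$. Take $g=1$. Both $B$ and $L$ are polynomial in the size of the formula, which proves PSPACE-hardness.

If $0<\gamma<1/2$, take a 3-CNF formula in $\ell$ variables, which we may assume has $O(\ell^3)$ clauses. Put $q=g=\lceil\sqrt\ell\,\rceil$, add dummy variables, and make all quantifiers existential. Now $|D|$, $B$, $L$ and the time needed to write $m$ are all $2^{O(\sqrt\ell)}$. An algorithm with running time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(\ell)}$, contrary to ETH. $\square$

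**Remark 5.3.** Decreasing weights are singled out as natural in [2]. The lower bounds reach them if $T$ and $n$ are made part of the input. Take parameters with $\kappa=0$. If $a$ solves (3.1) for $(m,n,T)$, substitution shows that $\epsilon^{\gamma-1}a(\epsilon\tau)$ solves it for $(m(\epsilon\,\cdot),\epsilon^{\gamma-1}n,T/\epsilon)$. The heirs' factor $m(\epsilon u)e^{-\rho u}$ is the product of the discount function $e^{-\rho u/2}$ and the weight $m(\epsilon u)e^{-\rho u/2}$. Since $m\ge1$, this weight is decreasing once $\epsilon\|m'\|_\infty<\rho/2$. Such an $\epsilon$ needs only $O(L)$ bits.

## 6 Numerical Schemes

### 6.1 The case $\gamma<1/2$

Here $|\theta|<1$. By Lemma 3.1, $\log a$ takes values in an interval $[\phi_-,\phi_+]$ with integer endpoints, where $\phi_-$ is fixed and $\phi_+=O(L)$. For a measurable function $\phi$ with values in this interval, put
$$\Gamma_\phi(\tau)=\kappa\tau+\gamma\beta\int_0^\tau e^{-(1+\theta)\phi(s)}ds .$$
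Define $\mathcal T\phi(\tau)$ by truncating to $[\phi_-,\phi_+]$ the number
$$\log\Big(ne^{-\Gamma_\phi(\tau)}+\int_0^\tau\big(1+\lambda m(\tau-s)\big)e^{\Gamma_\phi(s)-\Gamma_\phi(\tau)-\theta\phi(s)}ds\Big).\tag{6.1}$$
Then $\log a$ is a fixed point of $\mathcal T$.

**Lemma 6.1.** *There is $A>0$, independent of $m$, such that $\mathcal T$ contracts by the factor $(1+|\theta|)/2$ in the norm $\|\phi\|=\sup_\tau e^{-A\tau}|\phi(\tau)|$.*

**Proof.** All terms inside the logarithm in (6.1) are positive. Replacing $\phi$ by $\tilde\phi$ changes the logarithm of each by at most
$$|\theta|\sup_{s\le\tau}|\phi-\tilde\phi|(s)+C\int_0^\tau|\phi-\tilde\phi|\ \le\ \big(|\theta|+C/A\big)e^{A\tau}\|\phi-\tilde\phi\| .$$
The same bound holds for the logarithm of their sum, and truncation preserves it. Take $A=2C/(1-|\theta|)$. $\square$

Let $\delta$ be a power of $1/2$. The *fine grid* has mesh $T\delta2^{-C_2L}$, where $C_2$ is a large integer. A *table* is a step function with breakpoints on this grid and values in $\delta\mathbb Z\cap[\phi_-,\phi_+]$. It is stored as the list of its pieces.

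**Lemma 6.2.** *Given a table $\phi$ with $Q$ pieces, one can compute, in time polynomial in $Q$, $L$ and $1/\delta$, a table uniformly within $C\delta$ of $\mathcal T\phi$. It has at most $CQL^2/\delta^2$ pieces.*

The proof is in Appendix C.

Start from a constant table and apply Lemma 6.2 repeatedly. By Lemma 6.1, after $O(\log(L/\delta))$ steps the table is uniformly within $C\delta$ of $\log a$. The number of pieces, and hence the total time, is $(L/\delta)^{O(\log(L/\delta))}$. Taking $\delta$ of order $\varepsilon/C$ completes the proof of part 2. $\square$

### 6.2 The case $\gamma\le0$

In this case the tables can be kept short.

**Lemma 6.3.** *If $\gamma\le0$, then $\log a(\tau)+C_3\tau$ is nondecreasing, for a constant $C_3\ge0$ independent of $m$.*

**Proof.** Fix $0<h<T$, and let $\xi$ be the smaller of $1$ and $\min_\tau a(\tau+h)/a(\tau)$. Write (3.1) at $\tau+h$ as an integral over the delay $u$, and discard the delays $u>\tau$. Compare the remaining terms with those for $\tau$ at the same delay. Since $|\Gamma'|\le C$ and $-\theta=|\theta|$, we get
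$$a(\tau+h)\ge e^{-2Ch}\xi^{|\theta|}a(\tau).$$
Thus $\xi\ge e^{-2Ch}\xi^{|\theta|}$, that is, $\log\xi\ge-2Ch/(1-|\theta|)$. $\square$

It follows that the operator
$$\mathcal P\phi(\tau)=\sup_{s\le\tau}\big(\phi(s)+C_3s\big)-C_3\tau$$
fixes $\log a$. It does not increase distances in the norm of Lemma 6.1.

After each use of Lemma 6.2 we apply $\mathcal P$ approximately, as follows. Replace $C_3\tau$ by a step function with $1/\delta$ equal pieces and values in $\delta\mathbb Z$, at the cost of an error $C\delta$. The running maximum is then nondecreasing and takes values in $\delta\mathbb Z$ within a range $O(L)$. So it has $O(L/\delta)$ pieces. After subtraction and truncation we obtain a table with $O(L/\delta)$ pieces.

The error analysis is unchanged, and every step now takes polynomial time. This proves part 1. $\square$

### 6.3 The case $\gamma\ge1/2$

Here we use Taylor expansions of high order on a uniform grid. The details, which prove part 5, are in Appendix D.

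## 7 Conclusion and future research

Although the equation of [2] is one-dimensional, the selves it describes can carry out general computations when relative risk aversion is below $1/2$. In that range no change of scheme, and no efficiently evaluated formula, removes the exponential cost. Under ETH, a polynomial time approximation for all weights in our class exists exactly when relative risk aversion is at least $1$.

These are worst-case statements. The hard weights have very narrow peaks or, as in Remark 5.3, very long horizons. Our results do not conflict with good performance of the scheme of [2] on regular data. At $\gamma=1/2$ we have not determined the exact complexity: the problem is PSPACE-hard and can be solved in exponential time.

## 8 Appendix

**Appendix A: Proof of Lemma 3.1.** With $F=e^\Gamma a$, equation (3.1) is a Volterra system for $(F,\Gamma)$. Its kernel is continuous and its nonlinearity is smooth on $F>0$. It therefore has a unique maximal solution. The bounds below keep this solution in a compact subset of $\{F>0\}$, so it is global.

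If $\gamma\le0$, then $\Gamma(\tau)\le\kappa\tau$ and $F\ge n$, so $a\ge ne^{-\kappa\tau}$. If $\gamma>0$, define $\underline a$ by
$$e^{\Gamma(\tau)}\underline a(\tau)=n+\gamma\beta\int_0^\tau e^{\Gamma}a^{-\theta}ds .$$
Assumption 2.1 gives $\underline a\le a$. Differentiating,
$$\underline a'=-\kappa\underline a+\gamma\beta a^{-1-\theta}(a-\underline a)\ge-\kappa\underline a ,$$
so again $a\ge ne^{-\kappa\tau}$. Since $1+\theta>0$, it follows that $|\Gamma'|\le C$ and $|\Gamma|\le C$.

If $\theta\ge0$, then $a^{-\theta}\le C$. Equation (3.1) now gives both (3.2) and $a\le C\|m\|_\infty$.

If $\theta<0$, let $a^*$ be the maximum of $a$ on an interval $[0,\tau]$ of existence. Equation (3.1) and the lower bound give $a^*\le C\|m\|_\infty(a^*)^{|\theta|}$. The upper bound follows because $|\theta|<1$. $\square$

**Appendix B: Proof of Lemma 5.2.** For $0\le i\le N$ let $\nu_i=i+(2N+1)i^2$. When $i\ne j$, the integer $\nu_i-\nu_j$ determines $i-j$ by reduction modulo $2N+1$, and then it determines $i+j$. These differences are therefore distinct and nonzero. They remain so modulo $2\nu_N+1$. Put
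$$M=20(2\nu_N+1),\qquad s_i=20\nu_i,\qquad G=\{0,2,5\},\qquad S=G\cup\{s_1,\dots,s_N\}.$$
Modulo $M$, the difference set $S-S$ is the union of the clusters
$$\{s_i-s_j\},\qquad s_i-G,\qquad G-s_i,\qquad\{0,\pm2,\pm3,\pm5\},$$
where $i,j\ge1$ and $i\ne j$. Each cluster lies within distance $5$ of its own multiple of $20$. This has two consequences.

(a) Suppose that $s,s'\in S$ and $s-s'\equiv s_i-s_j+\iota\pmod M$, with gates $i\ne j$ and $|\iota|\le1$. Then $\iota=0$, $s=s_i$ and $s'=s_j$.

(b) If $0\le x<M$ and $x\notin S$, there is $g\in G$ with $g<x$ and $x-g\notin S-S$ modulo $M$.

Statement (a) is read off the list of clusters. For (b) with $x=1,3,4$, take $g=0,2,0$ respectively. Now let $x>5$, and suppose that $x$, $x-2$ and $x-5$ all belong to $S-S$. Distinct clusters are at least $10$ apart, so these three numbers lie in one cluster. That cluster is not a singleton. It is not $G-s_i$, because $G$ is not a translate of $-G$. The cluster $s_i-G$ would force $x=s_i$, and the last cluster would force $0\le x\le5$. Both are excluded, which proves (b).

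Let $D$ consist of two kinds of moves:

* $xH$, for each $1\le x<M$ with $x\notin S-S$ modulo $M$;
* $(\delta M+s_i-s_j)H+v$, for each rule $(i,j,\delta,v)$.

Every move has length at least $H$, and property 1 is clear.

Write a position as $(yM+x)H+w$ with $0\le x<M$ and $0\le w<H$, and call $x$ its *residue*. A move of the first kind never joins two residues in $S$. A move of the second kind lowers $yM+x$ by $\delta M+s_i-s_j+\iota$. Here $|\iota|\le1$, and $\iota=0$ exactly when $0\le w-v<H$. By (a), such a move joins two residues in $S$ precisely when it leads from $(y,s_i,w)$ to $(y-\delta,s_j,w-v)$, with the new row and cell in range.

We now classify positions by induction.

* If the residue is outside $S$, then (b) gives a move to a residue in $G$. The position is winning.
* If the residue is in $G$, all options have residues outside $S$. The position is losing.
* If the residue is $s_i$, only the options prescribed by the rules of gate $i$ can be losing. The position is thus losing exactly when $z_i(y,w)=1$.

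This proves property 2.

For property 3, take $y=0$. A position with residue in $G$ is smaller than $6H$, so it is decided within $5$ moves. A position with residue outside $S$ is then decided within $6$ moves. From residue $s_i$, every move leads to such a position or to a gate of smaller depth. Induction on the depth gives the bound $h+7$. $\square$

**Appendix C: Proof of Lemma 6.2.** The function $\Gamma_\phi$ is piecewise linear, with Lipschitz constant $C$. Compute a rational step function $\tilde\Gamma$ with $1/\delta$ equal pieces such that $|\tilde\Gamma-\Gamma_\phi|\le C\delta$. Then approximate $e^{\tilde\Gamma-\theta\phi}$, with relative error $\delta$, by a step function $Y$ with dyadic values. It has at most $Q+1/\delta$ pieces. Set
$$\tilde F(\tau)=n+\int_0^\tau\big(1+\lambda m(\tau-s)\big)Y(s)\,ds .$$
By positivity, $\log\tilde F-\tilde\Gamma$ is within $C\delta$ of (6.1).

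The function $\tilde F$ is piecewise quadratic. Each of its breakpoints is the sum of a node of $m$ and an endpoint of a piece of $Y$. So it has $O(LQ/\delta)$ pieces, and it can be computed exactly in polynomial time. Moreover
$$n\le\tilde F\le2^{CL},\qquad|\tilde F'|\le2^{CL},$$
with $C$ independent of $C_2$. For large $C_2$, the function $\log\tilde F$ therefore varies by at most $\delta$ on each cell of the fine grid.

Cut each quadratic piece at its vertex, so that $\tilde F$ is monotone on every piece. On each of them it crosses $O(L/\delta)$ of the levels $n(1+\delta)^j$. Locate the crossings by bisection on the fine grid, and assign to each cell the level attained at its left endpoint. This gives a step function with $O(QL^2/\delta^2)$ pieces that is within $C\delta$ of $\log\tilde F$. Finally subtract $\tilde\Gamma$, round to $\delta\mathbb Z$, and truncate. $\square$

**Appendix D: Proof of Theorem 4.1, part 5.** Write $m'=\sum_i\alpha_i1_{\{u>u_i\}}$, where the $u_i$ are the nodes of $m$. Then $\sum_i|\alpha_i|\le2^{O(L)}$. Put $F=e^\Gamma a$ and $Y=e^{(1+\theta)\Gamma}F^{-\theta}$. Equation (3.1) is equivalent to
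$$F'=\beta Y+V,\qquad V'(\tau)=\lambda\sum_{u_i<\tau}\alpha_iY(\tau-u_i),\qquad\Gamma'=\kappa+\gamma\beta\,Y/F,$$
with $(F,V,\Gamma)(0)=(n,0,0)$.

Choose a mesh $h=T/J$ of which all nodes are multiples. On $0\le z\le h$, the blocks
$$\Xi_j(z)=(F,V,\Gamma)(jh+z),\qquad0\le j<J,$$
solve an autonomous system of ordinary differential equations. Block $j$ involves only blocks $0,\dots,j$.

Let $r_0=\min(1,n)/2$. By Lemma 3.1, the vector field is holomorphic on the complex sup-norm ball of radius $r_0$ about $\Xi(0)$. It is bounded there by some $\Lambda=2^{O(L)}$ that does not depend on $J$. By Cauchy's estimate, it is $2\Lambda/r_0$-Lipschitz on the ball of half that radius.

We can take $J=2^{O(L)}$ with $h\le r_0/(16\Lambda)$. For initial data within $r_0/4$ of $\Xi(0)$, the solution is then holomorphic on $|z|\le2h$ and stays in the smaller ball. It is also $2$-Lipschitz in the initial data. Its Taylor polynomial of degree $K$ has error at most $2^{-K}$ at $z=h$.

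Compute the values $\Xi_{j+1}(0)=\Xi_j(h)$ one after another from these polynomials, rounding to accuracy $2^{-K}$. Let $e_j$ be the largest error in $\Xi_0(0),\dots,\Xi_j(0)$. Then
$$e_{j+1}\le2e_j+2^{1-K}.$$
Taking $K=J+O(L+\log(2/\varepsilon))$ keeps every $e_j$ below $r_0/4$ and yields $c_0$ with relative error $\varepsilon$.

The Taylor coefficients in the variable $z/h$ are bounded by $2^{O(L)}$. They are obtained from the usual recurrences for products, exponentials and logarithms of power series. These recurrences have $O(K)$ stages, each of which magnifies rounding errors by at most $2^{O(L)}K^{O(1)}$. A number of digits polynomial in $K$ and $L$ therefore suffices. The total time is polynomial in $J$, $K$ and $L$, as claimed. $\square$

## References

[1] I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264.

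[2] I. Ekeland, O. Mbodji and T. A. Pirvu, Time consistent portfolio management, *SIAM J. Financial Math.* 3 (2012), 1–32. Section numbers refer to arXiv:1008.3407.

[3] I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008), 57–86.

[4] P. Erdős and P. Turán, On a problem of Sidon in additive number theory, and on some related problems, *J. London Math. Soc.* 16 (1941).

[5] V. Gurvich and M. Vyalyi, Computational hardness of multidimensional subtraction games, *Proc. CSR* 2020.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, *SIAM J. Discrete Math.* 28 (2014).

[7] J. Hartmanis and R. E. Stearns, On the computational complexity of algorithms, *Trans. Amer. Math. Soc.* 117 (1965).

[8] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001).

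[9] A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete, *Comput. Complexity* 19 (2010).

[10] U. Larsson and J. Wästlund, From heaps of matches to the limits of computability, *Electron. J. Combin.* 20 (2013).

[11] Q. Lü, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[12] J. Marín-Solano and J. Navas, Consumption and portfolio rules for time-inconsistent investors, *European J. Oper. Res.* 201 (2010).

[13] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

[14] O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, arXiv:2402.05113.

[15] R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, *J. Econom. Theory* 3 (1971).

[16] C. H. Papadimitriou and M. Yannakakis, On limited nondeterminism and the complexity of the V-C dimension, *J. Comput. System Sci.* 53 (1996).

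[17] S. F. Richard, Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model, *J. Financial Econom.* 2 (1975).

[18] A. Sly, Computational transition at the uniqueness threshold, *Proc. FOCS* 2010.

[19] F. Stelzer and S. Yanchuk, Emulating complex networks with a single delay differential equation, *Eur. Phys. J. Spec. Top.* 230 (2021).

[20] L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, *Proc. STOC* 1973.

[21] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econom. Stud.* 23 (1955).

[22] D. Weitz, Counting independent sets up to the tree threshold, *Proc. STOC* 2006.

[23] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012), 271–329.
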